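# One Basis for All Dimensions: Nested Orthonormal Embeddings with Nearly Optimal Distortion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $\epsilon_{opt}(k)$ be the least distortion of an orthonormal embedding of a finite dataset $V\subset\mathbb R^d$ into $k$ dimensions. Grant, Hegde and Indyk achieve distortion $(1+\delta)\epsilon_{opt}(k)$ in about $(1+1/\delta)k$ dimensions, using a different basis for each $k$. We ask which tradeoffs between dimension and distortion can be met by the prefixes of a single basis. First, we characterize them up to absolute constants: the only obstructions are conflicts between pairs of guarantees. Second, we give a polynomial-time algorithm that outputs one basis whose first $m$ vectors have distortion at most $\big(1+\frac{64k}{m+1-k}\big)\epsilon_{opt}(k)$, for all $k\le m$ at once. This is the entire tradeoff of Grant et al., with $\delta$ replaced by $64\delta$. No method with a bound of this form can beat it at any point by more than a constant factor in the excess distortion, whatever its running time.**

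## I. Introduction

A useful feature of principal components analysis (PCA) is that the target dimension can be chosen afterwards: one computes an ordered basis and keeps as many coordinates as one can afford. However, PCA controls only the average loss of length. Embeddings that control the loss for every data vector are usually designed for a dimension fixed in advance.

Let $V$ be a set of $n$ unit vectors in $\mathbb R^d$. For a subspace $F$ with orthogonal projection $P_F$, write
$$D_F(v)=\|v-P_Fv\|_2^2,\qquad \epsilon(F)=\max_{v\in V}D_F(v).$$
Then $1-\epsilon(F)\le\|P_Fv\|_2^2\le1$ on $V$, and $\epsilon(F)$ is the *distortion* of the orthonormal embedding defined by $F$. Let $\epsilon_{opt}(k)$ be its minimum over subspaces of dimension at most $k$.

Grant, Hegde and Indyk [1] round a semidefinite program to obtain distortion $(k+1)\epsilon_{opt}(k)$ in dimension $k$, and distortion $(1+\delta)\epsilon_{opt}(k)$ in dimension $\lceil(1+1/\delta)k\rceil$. In any dimension $m\ge k$, their argument gives
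$$\Big(1+\frac{k}{m+1-k}\Big)\epsilon_{opt}(k).\tag{1}$$
Their basis depends on $k$, and the best choice of $k$ depends on $m$. This raises a natural question: can *one* ordered basis deliver all of these guarantees? More generally, which collections of guarantees can one basis deliver? We answer both questions up to absolute constants.

### A. Our Contributions

By a *basis* we mean an ordered orthonormal basis of $\mathbb R^d$. The span of its first $m$ vectors is denoted $F_m$, with $F_m=\mathbb R^d$ for $m\ge d$. For $\alpha,\beta\ge1$, a basis *meets the guarantee* $(\alpha,\beta)$ if
$$\epsilon(F_{\lfloor\alpha k\rfloor})\le\beta\,\epsilon_{opt}(k)\quad\text{for all }k\ge1.$$
A set $\mathcal G$ of guarantees is *achievable* if every finite $V$ has a basis meeting all of them. Our results are as follows.

- If $\mathcal G$ is achievable, then all $(\alpha,\beta),(\alpha',\beta')\in\mathcal G$, equal or not, satisfy
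$$(\alpha-1)\alpha'\ge1\quad\text{or}\quad\beta(\beta'-1)\ge\tfrac14\tag{2}$$
(Theorem 2.1).
- Conversely, $\mathcal G$ is achievable if all such pairs satisfy
$$(\alpha-1)\alpha'\ge20\quad\text{or}\quad\beta(\beta'-1)\ge16\tag{3}$$
(Theorem 3.1). The set $\mathcal G$ may be infinite.
- A polynomial-time algorithm finds one basis such that
$$\epsilon(F_m)\le\Big(1+\frac{64k}{m+1-k}\Big)\epsilon_{opt}(k)\quad\text{for all }k\le m\tag{4}$$
(Theorem 4.1). This curve lies on the boundary of what is achievable, up to constants (Corollary 2.2).

Thus the curve (1), which arises in [1] as a rounding loss, is also a geometric limit for nested embeddings. We do not determine the best constants. In particular, the constant 64 in (4) cannot be replaced by anything below $1/2$, and we do not know whether it can be replaced by 1.

### B. Applications

Nested embeddings are useful whenever the available dimension is not known at design time.

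- *Truncatable representations*: A retrieval system may store one vector per item and read only a prefix of it [2]. If $V$ consists of the normalized pairwise differences of the items, then (4) bounds the error in every distance at every prefix length.
- *Progressive acquisition*: Learned near-isometric maps can serve as measurement matrices [3]. With our basis, measurements can be stopped or resumed at any time.
- *Several populations*: In min-max versions of PCA [4, 5], each vector is replaced by a positive semidefinite matrix $\Sigma$, scaled to have trace at most 1. Our upper bounds use only inequalities between quadratic forms. They therefore hold unchanged for the worst reconstruction error $\max_\Sigma\operatorname{trace}((I-P_F)\Sigma)$.

### C. Prior Work

The semidefinite relaxation used in [1] is due to Varadarajan et al. [6], whose rounding gives an $O(\log n)$-approximation in one prescribed dimension. Nested subspaces are constructed by successive rank-one optimization in [5] and by optimization over flags in [7]. To our knowledge, neither method has a guarantee relative to $\epsilon_{opt}(k)$. The farthest-point greedy algorithm is also nested, but after $k$ steps its distortion can exceed $\epsilon_{opt}(k)$ by a factor exponential in $k$ [8].

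The closest techniques come from incremental clustering [9–11]. Chrobak et al. [10] make solutions nested either by moving each one into a larger one, or by taking unions of solutions of doubling sizes. These arguments carry over directly to subspaces, where they give the guarantees $(1,4)$ and $(4,1)$, respectively. The first bound never approaches the optimal distortion, and the second says nothing when $m$ is close to $k$. By (2), the two cannot in general be met by the same basis.

We use both operations from [10], as well as the familiar device of a geometric grid of Lagrange multipliers (see, e.g., [12]). What is new is the rule for choosing between the operations. For the polynomial-time result, the choice is made separately for each eigenvector of each semidefinite solution.

## II. An Obstruction

First, we show that two guarantees can conflict. The example is a product of two spheres.

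**Lemma 1:** Let $a,K$ be positive integers, and let $\beta,\beta'\ge1$ satisfy $\beta(\beta'-1)<1/4$. There is a finite set $V\subset\mathbb R^{K+a}$ of unit vectors for which no basis satisfies both
$$\epsilon(F_{K-1})\le\beta'\epsilon_{opt}(a)\quad\text{and}\quad\epsilon(F_{K+a-1})\le\beta\,\epsilon_{opt}(K).$$

*Proof:* Write $\mathbb R^{K+a}$ as an orthogonal sum $A\oplus B$, with $\dim A=a$ and $\dim B=K$. Define $\eta$ by $\eta/(1-\eta)=1/(2\beta)$, and let
$$W=\{\sqrt\eta\,x+\sqrt{1-\eta}\,y:\ x\in A,\ y\in B,\ \|x\|_2=\|y\|_2=1\}.$$
The subspaces $A$ and $B$ show that every finite subset of $W$ has $\epsilon_{opt}(a)\le1-\eta$ and $\epsilon_{opt}(K)\le\eta$. Suppose that each finite subset has a basis satisfying both inequalities. Since the set of bases is compact, one basis then satisfies
$$D_{F_{K-1}}\le\beta'(1-\eta),\qquad D_{F_{K+a-1}}\le\beta\eta\qquad\text{on all of }W.$$

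Write its last vector as $w=\sqrt p\,x+\sqrt{1-p}\,y$, with unit vectors $x\in A$ and $y\in B$. For $v=\sqrt\eta\,x+\sqrt{1-\eta}\,y$, we have
$$\beta\eta\ge\langle w,v\rangle^2\ge(1-\eta)(1-p).$$
Hence $p\ge1/2$, and $D_{F_{K-1}}(x)\ge\langle w,x\rangle^2\ge1/2$.

Since $\dim B=K$, some unit vector $y'\in B$ is orthogonal to $F_{K-1}$. Averaging $D_{F_{K-1}}$ over the two points $\sqrt\eta\,x\pm\sqrt{1-\eta}\,y'$ gives
$$\beta'(1-\eta)\ge\eta/2+(1-\eta).$$
Thus $\beta'-1\ge1/(4\beta)$, a contradiction. ∎

**Theorem 2.1:** Any two members of an achievable set satisfy (2).

*Proof:* Suppose that both inequalities in (2) fail. Choose positive integers $a,K$ with $\alpha-1<a/K<1/\alpha'$. Then $\lfloor\alpha'a\rfloor\le K-1$ and $\lfloor\alpha K\rfloor\le K+a-1$. Applying the guarantee $(\alpha',\beta')$ at $k=a$ and the guarantee $(\alpha,\beta)$ at $k=K$ contradicts Lemma 1. ∎

The lemma also shows that a bound of the form (4) is tight at every point.

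**Corollary 2.2:** Consider any rule, efficient or not, that assigns a basis to each finite $V$. Let $\rho(k,m)\ge1$ be the least number such that $\epsilon(F_m)\le\rho(k,m)\epsilon_{opt}(k)$ for all $V$. Suppose that
$$\rho(k,m)\le1+\frac{ck}{m+1-k}\quad\text{for all }1\le k\le m.$$
Then $c\ge1/2$, and there is a $c'>0$, depending only on $c$, such that
$$\rho(k,m)\ge1+\frac{c'k}{m+1-k}\quad\text{for all }1\le k\le m.$$

*Proof:* For $a<K$, Lemma 1 gives
$$\rho(K,K+a-1)\,\big(\rho(a,K-1)-1\big)\ge1/4.$$
In particular, $c>0$. Put $t=k/(m+1-k)$. The choices $(a,K)=(k,m+1)$ and, when $t>1$, $(a,K)=(m+1-k,k)$ give, respectively,
$$\rho(k,m)-1\ge\frac{t}{4((1+c)t+c)},\qquad \rho(k,m)\ge\frac{t-1}{4c}.$$
The first bound suffices for $t\le2+8c$. For larger $t$, the second gives $\rho(k,m)-1\ge t/(8c)$. Finally, letting $t\to\infty$ in $1+ct\ge(t-1)/(4c)$ gives $c\ge1/2$. ∎

## III. Selective Projection

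Next, we show that there are no other obstructions, up to constants. From now on we assume that $V$ spans $\mathbb R^d$. This loses nothing, since projecting a subspace into the span of $V$ cannot increase its distortion.

It suffices to construct a chain of subspaces. Indeed, every chain consists of prefixes of some basis, and then $\epsilon(F_m)\le\epsilon(C)$ for each member $C$ of dimension at most $m$. We build the chain downwards from $\mathbb R^d$, using the following estimate.

**Lemma 2:** If $A$ and $C$ are subspaces of a subspace $B$, then for every $v\in\mathbb R^d$,
$$D_{P_CA}(v)\le D_A(v)+D_C(v)-D_B(v).$$
In particular, $D_{P_CA}\le D_A+D_C$ for any two subspaces.

*Proof:* By Pythagoras, $D_{P_CA}(v)=D_C(v)+\operatorname{dist}(P_Cv,P_CA)^2$. Since $P_Cv=P_CP_Bv$ and $P_C$ is a contraction, the last term is at most $\operatorname{dist}(P_Bv,A)^2=D_A(v)-D_B(v)$. The second statement is the case $B=\mathbb R^d$. ∎

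When the current space shrinks, a subspace that will be needed later can be treated in two ways. We can keep it intact, at a cost in dimension, or project it, at a cost in distortion. Condition (3) ensures that one of these is always affordable.

**Theorem 3.1:** If all $(\alpha,\beta),(\alpha',\beta')\in\mathcal G$ satisfy (3), then $\mathcal G$ is achievable.

*Proof:* Fix $V$. Each guarantee is a closed condition on the compact set of bases, so we may assume that $\mathcal G$ is finite. Write $\epsilon_k=\epsilon_{opt}(k)$, and let $U_k$ be a subspace of dimension at most $k$ that attains it.

A *demand* is a triple $(k,\alpha,\beta)$ with $(\alpha,\beta)\in\mathcal G$. It is met by any subspace of dimension at most $\alpha k$ and distortion at most $\beta\epsilon_k$. We need only consider demands with $1\le k<d$ and $\beta\epsilon_k<1$, since the others are met by $\mathbb R^d$ or $\{0\}$.

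*Construction.* Choose an integer $J$ with $2^{-J}<\epsilon_{d-1}$. For $0\le j\le J$, let $n_j$ be the least $k\ge0$ with $\epsilon_k\le2^{-j}$. Let *class $j$* consist of the demands with
$$\beta\ge4\quad\text{and}\quad2^{1-j}\le\beta\epsilon_k<2^{2-j},$$
together with the auxiliary triple $(n_j,5,4)$. Every demand with $\beta\ge4$ lies in one of these classes. Choose $(k_j,\alpha_j,\beta_j)$ in class $j$ to minimize $\alpha_jk_j$. Note that $\epsilon_{k_j}\le2^{-j}$.

We maintain subspaces $A_i$ for $0\le i\le\lceil\log_2d\rceil$, initially $A_i=U_{2^i}$. Starting from $C_{J+1}=\mathbb R^d$, perform the following round for $j=J,J-1,\ldots,0$. Say that $i$ is *kept* if $2^{i+1}\le(\alpha_j-1)k_j$. Define
$$C_j=P_{C_{j+1}}U_{k_j}+\sum_{i\text{ kept}}A_i,\qquad N_{j,i}=C_j+A_0+\cdots+A_i.$$
Then replace each $A_i$ by $P_{C_j}A_i$.

At the start of round $j$, all the $A_i$ lie in $C_{j+1}$. Hence
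$$C_j\subseteq N_{j,0}\subseteq N_{j,1}\subseteq\cdots\subseteq C_{j+1},$$
and these subspaces, over all $j$, form a chain. Since $\dim A_i\le2^i$, we have $\dim C_j\le\alpha_jk_j$. Lemma 2 gives
$$D_{C_j}(v)-D_{C_{j+1}}(v)\le\epsilon_{k_j}\qquad(v\in V).\tag{5}$$

*Demands with $\beta\ge4$.* Summing (5) gives $\epsilon(C_j)\le2^{1-j}$. By the choice of $(k_j,\alpha_j,\beta_j)$, the subspace $C_j$ meets every demand in class $j$.

*Demands with $\beta<4$.* Fix such a demand $(k,\alpha,\beta)$. Applying (3) to two copies of $(\alpha,\beta)$ shows that $\alpha\ge5$. Choose $i$ and $j_0$ with
$$k\le2^i<2k,\qquad2^{-j_0-1}<\epsilon_k\le2^{-j_0}.$$
Initially $\epsilon(A_i)\le\epsilon_k$. A round that keeps $i$ does not change $A_i$. Any other round $j$ increases $\epsilon(A_i)$ by at most $\epsilon_{k_j}$, by Lemma 2 and (5).

Consider a round $j\ge j_0$ that does not keep $i$, so that $(\alpha_j-1)k_j<4k$. Call it *small* if $k_j+4k\le\alpha k$, and *large* otherwise.

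In a large round, $k_j>(\alpha-4)k\ge k$. It follows that $\alpha_j<5$, so the chosen triple is not the auxiliary one, and $(\alpha_j,\beta_j)\in\mathcal G$. It also follows that $\alpha k<5k_j$, so
$$(\alpha_j-1)\alpha<\frac{4k}{k_j}\cdot\frac{5k_j}{k}=20.$$
Condition (3) now gives $\beta_j(\beta-1)\ge16$, and therefore
$$\epsilon_{k_j}<2^{2-j}/\beta_j\le2^{-j-2}(\beta-1).$$
Thus all large rounds together increase $\epsilon(A_i)$ by at most $2^{-j_0-1}(\beta-1)\le(\beta-1)\epsilon_k$.

If there is a small round, let $j$ be the first one performed. At its start, $\epsilon(A_i)\le\beta\epsilon_k$, so $\epsilon(N_{j,i})\le\beta\epsilon_k$. All indices kept in that round are less than $i$, so $\dim N_{j,i}\le k_j+2^{i+1}\le\alpha k$. Hence $N_{j,i}$ meets the demand.

If there is no small round, then after round $j_0$ we have $\epsilon(A_i)\le\beta\epsilon_k$ and $A_i\subseteq C_{j_0}$. Since $\dim C_{j_0}\le5n_{j_0}\le5k\le\alpha k$, the subspace $C_{j_0}$ meets the demand. ∎

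For example, take any nondecreasing $h:(0,\frac12]\to(0,1]$. The guarantees
$$\big(20/x,\ 1+h(x)\big)\quad\text{and}\quad\big(1+x,\ 16/h(x)\big),\qquad0<x\le\tfrac12,$$
satisfy (3). So long prefixes can approach the optimal distortion at any prescribed rate $h$, at the price of a factor of order $1/h$ for prefixes only slightly longer than $k$. By Theorem 2.1, this price is unavoidable, up to constant factors in $x$ and $h$. The curve (1) corresponds to $h(x)=x$.

## IV. Convex Programming

Theorem 3.1 uses optimal subspaces. Replacing them by the rounded solutions of [1] would compound the loss from rounding with the loss from nesting. We avoid this by nesting the semidefinite solutions while we round them.

For $0\le k\le d$, let $X_k$ be an optimizer of the program [1, 6]
$$\gamma_k=\min\big\{\gamma:\ v^TXv\le\gamma\ \ (v\in V),\ \ \operatorname{trace}(X)=d-k,\ \ 0\preceq X\preceq I\big\}.$$
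The matrix $I-P_U$ is feasible for every $k$-dimensional subspace $U$, so $\gamma_k\le\epsilon_{opt}(k)$. Also $\gamma_0=1$ and $\gamma_d=0$. Let $\mu>0$ be the least eigenvalue of $\frac1n\sum_{v\in V}vv^T$. Averaging the constraints gives $\gamma_k\ge(d-k)\mu$.

We first extend Lemma 2 to fractional solutions. Keeping just the leading eigenvectors already makes projection cheaper.

**Lemma 3:** Let $C\subseteq B$ be subspaces, and let $0\preceq Y\preceq I$ have range in $B$. Suppose that $C$ contains all eigenvectors of $Y$ with eigenvalue greater than $t\ge0$. Then one can compute $0\preceq Y'\preceq I$, with range in $C$ and $\operatorname{trace}(Y')\le\operatorname{trace}(Y)$, such that for all $v$,
$$v^T(I-Y')v\le v^T(I-Y)v+t\,\big(D_C(v)-D_B(v)\big).$$

*Proof:* Let $A(y)$ be the span of the eigenvectors with eigenvalue greater than $y$. Then $Y=\int_0^1P_{A(y)}\,dy$. Put $A'(y)=P_CA(y)$ and $Y'=\int_0^1P_{A'(y)}\,dy$; this integral is a sum of at most $d$ nonzero terms. The bounds on $Y'$, its range and its trace are immediate. Moreover,
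$$v^T(I-Y')v-v^T(I-Y)v=\int_0^1\big(D_{A'(y)}(v)-D_{A(y)}(v)\big)\,dy.$$
The integrand vanishes for $y\ge t$, and is at most $D_C(v)-D_B(v)$ elsewhere by Lemma 2. ∎

As in [1], we treat semidefinite programs and eigendecompositions as exactly solvable in polynomial time. For rational input, $\log(1/\mu)$ is polynomial in the input length.

**Theorem 4.1:** Given $X_0,\ldots,X_d$, a deterministic algorithm finds, in time polynomial in $n$, $d$ and $\log(1/\mu)$, a basis such that
$$\epsilon(F_m)\le\Big(1+\frac{64k}{m+1-k}\Big)\gamma_k\qquad\text{for all }0\le k\le m\le d.$$
In particular, this basis satisfies (4).

*Proof:* For each integer $r$, put
$$\lambda_r=8^r,\qquad\phi_r=\min_{0\le k\le d}(\gamma_k+k\lambda_r),$$
and let $q_r$ be a minimizing $k$. We have $0<\phi_r\le\min(1,d\lambda_r)$. The ratio $\phi_r/\lambda_r$ is nonincreasing in $r$, and equals $d$ when $\lambda_r\le\mu$. Let $r_0$ be the largest $r$ for which it equals $d$. Then $\lfloor\log_8\mu\rfloor\le r_0\le0$.

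Start with $B_{r_0}=\mathbb R^d$, and with $Y_s=I-X_{q_s}$ for $r_0<s\le2$. In rounds $r=r_0+1,\ldots,1$, we choose $B_r\subseteq B_{r-1}$ and update the matrices. The following will hold after round $r$.

**(a)** $\dim B_r\le\phi_r/\lambda_r$ and $\epsilon(B_r)\le\phi_{r+1}$.

**(b)** For $r<s\le2$, the matrix $Y_s$ has range in $B_r$, satisfies $0\preceq Y_s\preceq I$ and $\operatorname{trace}(Y_s)\le q_s$, and obeys
$$v^T(I-Y_s)v\le\gamma_{q_s}+4^{r+1-s}q_s\lambda_s\qquad(v\in V).$$

Both hold initially, with $r=r_0$. We now describe round $r$.

*Ranking the eigenvectors.* For each $s>r$, choose an orthonormal eigenbasis of $Y_s$. Give each of its vectors with eigenvalue $y>0$ the *score* $y/(2^{s-r}q_s)$. Merge these vectors into one list, with scores $z_1\ge z_2\ge\cdots$, and pad the list with zero vectors of score zero. By the trace bounds,
$$\sum_iz_i\le\sum_{s>r}2^{r-s}\le1.\tag{6}$$
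Let $H_i\subseteq B_{r-1}$ be the span of the first $i-1$ vectors. It contains all eigenvectors of $Y_s$ with eigenvalue greater than $2^{s-r}q_sz_i$.

Put $b=\lfloor\phi_r/\lambda_r\rfloor+1$; since $r>r_0$, we have $b\le d$. We will find an index $i$ and a subspace $B_r$, with $H_i\subseteq B_r\subseteq B_{r-1}$, that satisfy (a) and
$$z_i\,\big(D_{B_r}(v)-D_{B_{r-1}}(v)\big)\le3\lambda_r\qquad(v\in V).\tag{7}$$
This suffices to complete the round. Indeed, apply Lemma 3 to each $Y_s$, with $t=2^{s-r}q_sz_i$. By (7), the quantity $v^T(I-Y_s)v$ increases by at most
$$3\cdot2^{s-r}q_s\lambda_r=3\cdot4^{r-s}q_s\lambda_s.$$
Before the round it was at most $\gamma_{q_s}+4^{r-s}q_s\lambda_s$, so (b) follows.

*Case 1: $\phi_{r+1}\le3\phi_r$.* Take $i=b$ and $B_r=H_b$, which has dimension at most $b-1$. By (6), $z_b\le1/b<\lambda_r/\phi_r$, so
$$z_b\phi_{r+1}\le3\lambda_r.\tag{8}$$
Put $s=r+1$ and $t=2q_sz_b$. Then (8) gives $t\phi_s\le\frac34q_s\lambda_s$, and in particular $t\le\frac34$. Since $B_r$ contains the eigenvectors of $Y_s$ with eigenvalue greater than $t$, we have $(1-t)(I-P_{B_r})\preceq I-Y_s$. Using (b) from the previous round, we obtain, for $v\in V$,
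$$(1-t)D_{B_r}(v)\le\gamma_{q_s}+\tfrac14q_s\lambda_s=\phi_s-\tfrac34q_s\lambda_s\le(1-t)\phi_s.$$
This proves (a). Together with (8), it also proves (7).

*Case 2: $\phi_{r+1}>3\phi_r$.* Here we divide the $b-1$ available dimensions between the ranked list and the solution for the current scale. Write $\phi=\phi_r$, $\lambda=\lambda_r$, $q=q_r$ and $\gamma=\gamma_q$, so that $\phi=\gamma+q\lambda$. Since $\phi<d\lambda$, we have $q<d$ and $\gamma>0$.

Let $x_1\le\cdots\le x_d$ be the eigenvalues of the original matrix $X_q$, and let $G_j$ be the span of its first $j-1$ eigenvectors. Then
$$x_jD_{G_j}(v)\le\gamma\quad(v\in V),\qquad\sum_{j\le b}x_j\ge(d-q)-(d-b)=b-q.$$
Let $S=\{j\le b:x_j\ge\gamma/(2\phi)\}$. Since $b>\phi/\lambda$ and $\gamma\le\phi$,
$$\sum_{j\in S}x_j\ge b\Big(1-\frac{\gamma}{2\phi}\Big)-q\ge\frac{\phi}{\lambda}-\frac{\gamma}{2\lambda}-q=\frac{\gamma}{2\lambda}.$$
On the other hand, $\sum_{j\in S}z_{b+1-j}\le1$ by (6). Hence some $j\in S$ satisfies
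$$z_{b+1-j}\le2\lambda x_j/\gamma.\tag{9}$$
Fix such a $j$, and take
$$i=b+1-j,\qquad B_r=H_i+P_{B_{r-1}}G_j.$$
The dimension is at most $(i-1)+(j-1)=b-1$. By Lemma 2,
$$D_{B_r}(v)-D_{B_{r-1}}(v)\le\gamma/x_j\le2\phi\qquad(v\in V).$$
The first inequality and (9) prove (7). The second, together with $\epsilon(B_{r-1})\le\phi_r$, gives $\epsilon(B_r)\le3\phi_r<\phi_{r+1}$. This proves (a).

*Output.* Return a basis having every $B_r$ as a prefix. The claim is trivial for $m=d$, so let $k\le m<d$. Put $\lambda^*=\gamma_k/(m+1-k)\in(0,1]$, and let $r$ be the least integer with $\lambda_r>\lambda^*$. Then $r\le1$ and $\lambda_{r+1}\le64\lambda^*$. Moreover,
$$\phi_r/\lambda_r\le k+\gamma_k/\lambda_r<m+1\le d.$$
Thus $r>r_0$, and (a) gives $\dim B_r\le m$. Consequently,
$$\epsilon(F_m)\le\epsilon(B_r)\le\phi_{r+1}\le\gamma_k+64k\lambda^*,$$
which is the desired bound.

There are $O(1+\log(1/\mu))$ rounds. Each handles that many $d\times d$ matrices, using eigendecompositions, projections and sorting, so the running time is as stated. ∎

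In particular, for every $k$ and every $\delta>0$, the first $k$ vectors of this one basis have distortion at most $(64k+1)\epsilon_{opt}(k)$, and its first $\lfloor(1+64/\delta)k\rfloor$ vectors have distortion at most $(1+\delta)\epsilon_{opt}(k)$.
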